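\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newcommand{\smafs}{\textsc{secure mafs}}
\newcommand{\PST}{\mathrm{PST}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\itin}{\operatorname{it}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\title{Privacy Preserving Multi-Agent Planning with\\ Stronger Guarantees and Less Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beimel and Brafman gave a privacy guarantee for the planner \smafs: its messages are determined by the public projection of the search tree (PST). We strengthen this result in the same model, with deterministic algorithms and unbounded, honest but curious coalitions. We give a planner that finds shortest plans and, in every domain, leaks only a function of the PST that can be far less informative than the PST. On a solvable instance with $k$ agents, $m$ bits of private input and a shortest plan of $d$ public actions, it sends $2m+O(kd^2)$ bits if local computation is unrestricted, whereas \smafs\ can send $2^{\Omega(d)}$ states. Both terms are necessary for shortest-plan algorithms with this guarantee. On a class of domains that we call traceable, every PST-indistinguishable shortest-plan algorithm leaks all that ours does, apart from ties with the optimal length and the choice of plan. Finally, a PST-indistinguishable shortest-plan algorithm whose time is polynomial in the input, the plan length and the public and private state spaces exists if and only if $\mathrm{P}=\mathrm{NP}$.
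\end{abstract}

\section{Introduction}

Organizations that plan a joint task often wish to keep their internal operations to themselves. A carrier may advertise that it delivers to a certain port and still regard its routes as a secret. In privacy-preserving multi-agent planning, each agent publishes an interface of public actions, and the agents search for a plan by exchanging messages. Even messages that name no private fact may allow such facts to be deduced. A planner should therefore come with a proof that bounds what its messages reveal.

\citet{BB18} supplied a framework for such proofs. An algorithm is $\beta$-indistinguishable if its messages are determined by the value of a leakage function $\beta$. Their main result is that, in every domain, a synchronous breadth-first version of \smafs\ \citep{Brafman15,NB14} is sound, complete and PST-indistinguishable, where the PST is the public projection of the search tree. Below, \smafs\ always means this version. The result leaves room for improvement in two respects. The PST lists every executable sequence of public actions, including those that have nothing to do with the goal. Moreover, \smafs\ cannot recognize that two interleavings reach the same global state, so its communication can be exponential in the size of the state space.

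Other work either uses cryptography or analyzes existing planners. \citet{TSK17} gave strongly private planners based on cryptographic protocols, and showed that a broad class of planners cannot be strongly private, complete and efficient at once. \citet{BSK20} built a planner on a secure computation platform. \citet{SFK19} measured the leakage of search-based planners, and \citet{CMS20} showed that an A$^*$ variant of \smafs\ is not strongly private in general. We know of no improvement to the Beimel--Brafman guarantee that holds in all domains against unbounded coalitions of any size.

This paper improves both the guarantee and its cost. We define a leakage function, the \emph{candidate profile} (CP). Besides the output plan, it records only where control passes between agents and at what cost, and only for partial plans that public information does not exclude from being optimal. The CP is a function of the PST. On a domain with $O(p)$ states and actions it can be constant while \smafs\ discloses $2^p$ private bits. We give a CP-indistinguishable planner that finds shortest plans, and two encodings of its messages. With $k$ agents, $m$ bits of private input and optimal length $d$, the first encoding uses $2m+O(kd^2)$ bits but needs exhaustive local computation. The second takes time polynomial in the size of a determinized state space. Both are exponentially shorter than the messages of \smafs\ on a simple family of instances. The price is $\Theta(d^2)$ rounds in place of $\Theta(d)$ levels.

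We then prove lower bounds for planners that find shortest plans. The terms $m$ and $kd^2$, and the quadratic number of rounds, are necessary under our guarantee. Under the original PST guarantee, $2m+O(kd)$ bits suffice, and again both terms are necessary. Determinization can be avoided if and only if $\mathrm{P}=\mathrm{NP}$. On \emph{traceable} domains, in which an agent's own actions identify the turns taken so far, every PST-indistinguishable planner of this kind reveals the CP up to ties and the choice of plan. Some restriction on the domain is needed here, since in general there is no least leakage.

Several ingredients are borrowed. The search is iterative deepening A$^*$ \citep{Korf85}, and the leakage bound is modeled on the optimality of A$^*$ \citep{DP85}. Beimel and Brafman already note that public heuristics preserve their guarantee, and \smafs\ merges the consecutive actions of an agent much as we do. The first encoding is Shannon--Fano--Elias coding \citep{CT06} under a description-length prior in the style of \citet{Sol64}. The second uses canonical automata, as in \citet{Bryant86}; \citet{TJKP16} use automata to exchange sets of plans. The lower bounds build on the rectangle arguments of \citet{CK91} and \citet{Kush92}. \citet{GGNS26} study what all protocols must reveal in other communication problems.

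Section~\ref{sec:model} gives the model, and Section~\ref{sec:privacy} defines the new guarantee. Section~\ref{sec:alg} presents a simple form of the algorithm and then its two encodings. Section~\ref{sec:lower} contains the lower bounds.

\section{The Model}\label{sec:model}

We use the privacy-preserving \textsc{ma-strips} model \citep{BD08,BB18}. There are $k\ge2$ agents $\varphi_1,\dots,\varphi_k$. A proposition is public, or private to one agent. Agent $\varphi_i$ has private actions, which mention only its private propositions, and a set $\Sigma_i$ of public actions, which may also mention public ones. The sets $\Sigma_i$ are disjoint, and $\Sigma$ is their union. The goal is public. We assume that the initial public state $s_0$ does not satisfy it.

The \emph{domain} is known to all. It consists of the public propositions, $s_0$, the goal, and the sets $\Sigma_i$ with their public preconditions and effects. The \emph{input} of $\varphi_i$ lists its private propositions and their initial values, its private actions, and the nonempty private preconditions and effects of its public actions. It is a string of $m_i$ bits in which propositions and actions are named by binary indices, and $m=\sum_i m_i$. No bound on $m$ is public. An \emph{instance} $\Pi$ is a domain with an input for each agent, and $|\Pi|$ is its total length. We let $n$ be the number of public states reachable when private propositions are ignored, plus, for each agent, the number of its private states reachable when public propositions are ignored.

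A word $w\in\Sigma^*$ is \emph{admissible} if it is applicable from $s_0$ when private propositions are ignored. Let $T(\Pi)$ be the set of words obtained from applicable action sequences of $\Pi$ by deleting the private actions. A \emph{plan} is a word of $T(\Pi)$ that ends in a goal state. We write $d=d(\Pi)$ for the length of a shortest plan.

The tree $\PST(\Pi)$ is obtained from the search tree by contracting private actions, hiding private propositions, and merging siblings that have the same action and public state. It has one node for each word of $T(\Pi)$, and the word determines the node's public state. We therefore identify $\PST(\Pi)$ with $T(\Pi)$.

Let $w|_i$ be the subsequence of $w$ that belongs to $\Sigma_i$. Let $L_i\subseteq\Sigma_i^*$ be the set of words that $\varphi_i$ can execute, with private actions inserted, when public propositions are ignored.

\begin{claim}\label{c:lang}
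$T(\Pi)$ is the set of admissible words $w$ such that $w|_i\in L_i$ for all $i$. The languages that can occur as $L_i$ are exactly the nonempty prefix-closed regular languages over $\Sigma_i$.
\end{claim}
\begin{proof}
The public state depends only on the public actions applied, and the private state of $\varphi_i$ only on the actions of $\varphi_i$. Preconditions are conjunctions, so they can be checked on these components separately. This proves the first statement.

The private states of $\varphi_i$ form a nondeterministic finite automaton (NFA) for $L_i$ in which all states accept. Conversely, a nonempty prefix-closed regular language has a partial deterministic automaton in which all states accept. Use a private proposition for each state, one for each $a\in\Sigma_i$, called $\mathit{go}_a$, and one called $\mathit{idle}$. Initially only the start state and $\mathit{idle}$ hold. A transition $q\xrightarrow{a}q'$ becomes a private action that requires $q,\mathit{idle}$ and replaces them with $q',\mathit{go}_a$. The public action $a$ requires $\mathit{go}_a$ and replaces it with $\mathit{idle}$.
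\end{proof}

Our examples use \emph{graph domains}. Such a domain has a public proposition for each vertex of a directed graph, and exactly one of these holds at any time. Each edge is a public action of some agent, and one vertex is the goal. An action is \emph{closed} if it has a private precondition that never holds, and \emph{open} if it mentions no private proposition.

\section{Privacy Guarantees}\label{sec:privacy}

We keep the assumptions of \citet{BB18}. Algorithms are deterministic and synchronous. Agents follow the algorithm, but may collude and have unbounded power. The view of a coalition consists of its own inputs and all messages sent, so we treat all messages as broadcast.

In each round, each agent sends a message determined by the domain, its input and the earlier rounds. Given the earlier rounds, its possible messages form a prefix-free set, which may consist of the empty string alone. Thus silence conveys nothing for free. The sequence of messages is the \emph{transcript}, and it determines when the algorithm halts and what it outputs. A \emph{planner} is an algorithm that outputs a plan on every solvable instance and outputs no word on an unsolvable one, where it may run forever. It is \emph{optimal} if its plans have length $d$.

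\begin{definition}
An algorithm is \emph{$\beta$-indistinguishable} if any two instances with the same domain and the same value of $\beta$ have the same transcript.
\end{definition}

This is the condition of Beimel and Brafman for the empty coalition, that is, for an eavesdropper. It implies their condition for every other coalition. We will often use the following standard fact.

\begin{claim}\label{c:product}
Fix a domain and an algorithm. The instances with a given transcript, or with given first $t$ rounds, form a product $\cR_1\times\dots\times\cR_k$ of sets of inputs.
\end{claim}
\begin{proof}
Let $\cR_i$ contain the inputs on which $\varphi_i$ responds to each prefix of the given rounds with the given next message. Induction on the rounds shows that an instance produces these rounds exactly when it lies in the product.
\end{proof}

We now define the leakage function. Split an admissible word into maximal segments of actions of one agent, $w=u_1\cdots u_r$. We call these segments \emph{turns}. If $u_j$ belongs to $\varphi_{i_j}$ and ends in the public state $s_j$, then the \emph{itinerary} of $w$ is
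\[
\itin(w)=(i_1,s_1)\cdots(i_r,s_r).
\]
It omits both the actions and the intermediate states within each turn. For an itinerary $\sigma$, let
\[
g(\sigma)=\min\{|w| : w\in T(\Pi),\ \itin(w)=\sigma\},
\]
where $\min\emptyset=\infty$. We call $\sigma$ \emph{feasible} if $g(\sigma)<\infty$. Prefixes of a feasible itinerary are feasible.

Suppose that $\sigma$ ends with $(i,s)$. If $s$ is a goal state, let $h(\sigma)=0$. Otherwise, let $h(\sigma)$ be the least length of a word that leads from $s$ to the goal when private propositions are ignored, and whose first action is not in $\Sigma_i$. The function $h$ depends only on the domain. For an integer $D$, let
\[
B_D(\Pi)=\{(\sigma,g(\sigma)) : \sigma\text{ is nonempty and } g(\sigma)+h(\sigma)\le D\}.
\]

A \emph{part} of $\varphi_i$ for $\sigma=(i_1,s_1)\cdots(i_r,s_r)$ is a tuple $(u_j)_{j:\,i_j=i}$ of nonempty words over $\Sigma_i$ such that each $u_j$ leads publicly from $s_{j-1}$ to $s_j$ and their concatenation is in $L_i$. Let $c_i(\sigma)$ be the least total length of such a part. An agent with no turn in $\sigma$ has the empty part.

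If $\Pi$ is solvable, consider the itineraries that end in a goal state and have $g=d$. Let $\sigma^*$ be the first of them, ordered by number of turns and then lexicographically. Let $w^*$ be the word assembled from each agent's lexicographically first shortest part for $\sigma^*$, where parts are written as strings with separators.

\begin{definition}
The \emph{candidate profile} $\CP(\Pi)$ is the pair $(B_d(\Pi),w^*)$ if $\Pi$ is solvable, and is $\bigcup_D B_D(\Pi)$ otherwise.
\end{definition}

\begin{claim}\label{c:basic}
\begin{enumerate}
\item[(a)] The words of $T(\Pi)$ with itinerary $\sigma$ are exactly those assembled from one part of each agent. Hence $g(\sigma)=\sum_i c_i(\sigma)$, and $w^*$ is a shortest plan.
\item[(b)] If an itinerary occurs in $B_D$, then so do its nonempty prefixes.
\item[(c)] Given the domain, $\CP(\Pi)$ is a function of $\PST(\Pi)$.
\end{enumerate}
\end{claim}
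\begin{proof}
The itinerary fixes the public state at both ends of every turn, so (a) follows from Claim~\ref{c:lang}.

For (b), let $\sigma'=\sigma(i,s)$ occur in $B_D$, with $\sigma$ nonempty. Let $wu$ attain $g(\sigma')$, where $u$ is the last turn, and let $v$ attain $h(\sigma')$. Then $g(\sigma)\le|w|$ and $h(\sigma)\le|uv|$. So $g(\sigma)+h(\sigma)\le g(\sigma')+h(\sigma')\le D$.

For (c), the set $T(\Pi)$ determines $g$, $d$ and $\sigma^*$. By (a), the shortest parts for $\sigma^*$ are those that occur in words of $T(\Pi)$ with length $d$ and itinerary $\sigma^*$. So it determines $w^*$ too.
\end{proof}

\section{A CP-Indistinguishable Algorithm}\label{sec:alg}

This section proves our main theorem. The parameter $N$ is the number of \emph{types} of itineraries in $B_d$, defined in Section~\ref{sec:merge}. It is at most the number of PST nodes of depth at most $d$, and can be exponentially smaller.

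\begin{theorem}\label{t:main}
There is an optimal planner that is CP-indistinguishable, and hence PST-indistinguishable, in every domain. On a solvable instance it halts after $d(d+1)/2+1$ rounds. Its messages can be encoded so that it keeps these properties and, on solvable instances, meets either one of the following bounds.
\begin{enumerate}
\item[(a)] It sends at most $2m+k\bigl(\tfrac32d(d+1)+4\bigr)$ bits in total.
\item[(b)] Its running time and communication are polynomial in $|\Pi|$, $n$, $d$ and $N$.
\end{enumerate}
\end{theorem}

\subsection{A Simple Algorithm}

Algorithm~\ref{alg:search} computes $B_1,B_2,\dots$ in turn. Its key step uses Claim~\ref{c:basic}(a): appending a turn of $\varphi_i$ changes only the summand $c_i$ of $g$. So $\varphi_i$ can update $g$ by itself, and can withhold any extension that exceeds the current threshold.

\begin{algorithm}[ht]
\caption{Itinerary Search}\label{alg:search}
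\begin{algorithmic}[1]
\FOR{$D=1,2,\dots$}
 \STATE $E_0\gets\{(\epsilon,0)\}$.
 \FOR{$j=1$ \TO $D$}
  \STATE each agent $\varphi_i$ considers every $(\sigma,\gamma)\in E_{j-1}$ that does not end with its own turn, and every reachable public state $s$. It forms $\sigma'=\sigma(i,s)$ and $\gamma'=\gamma-c_i(\sigma)+c_i(\sigma')$.
  \STATE\label{line:send} in one round, each agent broadcasts the set of its pairs $(\sigma',\gamma')$ with $\gamma'+h(\sigma')\le D$.
  \STATE $E_j\gets$ the union of these sets.
 \ENDFOR
 \IF{an itinerary in $E_1\cup\dots\cup E_D$ ends in a goal state}
  \STATE each agent broadcasts its first shortest part for the first such itinerary.
  \STATE the agents output the word assembled from these parts and halt.
 \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{c:simple}
With sets sent as sorted lists, Algorithm~\ref{alg:search} is an optimal CP-indistinguishable planner. On a solvable instance it takes $d(d+1)/2+1$ rounds.
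\end{claim}
\begin{proof}
We show by induction on $j\ge1$ that, in iteration $D$, the set $E_j$ consists of the members of $B_D$ with $j$ turns. Every pair in $E_{j-1}$ has $\gamma=g(\sigma)$. By Claim~\ref{c:basic}(a), $\gamma'=g(\sigma')$, so every pair sent is in $B_D$. By Claim~\ref{c:basic}(b), every member of $B_D$ with $j$ turns extends a member of $E_{j-1}$, so it is sent.

A member of $B_D$ has at most $D$ turns, and $B_D$ contains an itinerary ending in a goal state exactly when a plan of length at most $D$ exists. So on a solvable instance the algorithm halts in iteration $d$ and outputs $w^*$. This gives the number of rounds. On an unsolvable instance it outputs nothing.

The message of $\varphi_i$ in round $(D,j)$ lists the members of $B_D$ that have $j$ turns and end with a turn of $\varphi_i$. For every $D$ reached, $B_D$ is obtained from $\CP(\Pi)$ by keeping the pairs with $g+h\le D$. The messages of the final round are read from $w^*$.
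\end{proof}

\subsection{Using Short Codes}

The lists in line~\ref{line:send} can be exponentially long, but all the lists of $\varphi_i$ derive from $m_i$ bits. The agent cannot send those bits, and even $m_i$ must stay hidden. We therefore code each message using only the set of \emph{all} inputs that would produce it.

\begin{claim}\label{c:code}
The messages of any algorithm can be computably recoded so that the old and new transcripts determine each other, and $\varphi_i$ sends at most $2m_i+3R+1$ bits in the first $R$ rounds.
\end{claim}
\begin{proof}
For a nonempty set $Y$ of binary strings, let $\ell(Y)$ be the least length of a member, and let
\[
\nu(Y)=\sum_{y\in Y}4^{-|y|},\qquad
\omega(Y)=\sum_{y\in Y,\ |y|\le2\ell(Y)}4^{-|y|}.
\]
The strings longer than $2\ell(Y)$ have total weight $\sum_{j>2\ell(Y)}2^{-j}=4^{-\ell(Y)}$. Therefore
\[
4^{-\ell(Y)}\le\omega(Y)\le\nu(Y)\le2\omega(Y),\qquad \nu(Y)\le2.
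\]

Fix an agent $\varphi_i$. Let $Y_t$ be the set of its well-formed inputs that are consistent with the first $t$ rounds, as in Claim~\ref{c:product}. Anyone who knows these rounds can decide membership in $Y_t$, and can compute the next message of any member. Partition $Y_t$ into classes by this next message. The class of the true input is $Y_{t+1}$.

Give a class $C$ the weight $\pi(C)=\omega(C)/(2\omega(Y_t))$. These weights sum to at most $\nu(Y_t)/(2\omega(Y_t))\le1$. Order the classes by their first members in length-lexicographic order, and assign them consecutive half-open intervals of lengths $\pi(C)$, starting at $0$. The interval of $C$ contains a dyadic interval of length $2^{-\lambda}$, where $\lambda=\lceil\log_2(1/\pi(C))\rceil+1$. The codeword of $C$ is the $\lambda$-bit name of the leftmost such interval.

The intervals are disjoint, so the code is prefix-free. It depends only on the earlier rounds. Each $\omega$ is a finite sum, so the codewords can be generated in order, and a receiver decodes by generating them until one matches. By induction on the rounds, the two transcripts determine each other.

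The codeword in round $t+1$ has at most $\log_2(\omega(Y_t)/\omega(Y_{t+1}))+3$ bits. Over $R$ rounds these bounds telescope to $\log_2(\omega(Y_0)/\omega(Y_R))+3R$. Finally, $\omega(Y_0)\le2$, and $\omega(Y_R)\ge4^{-m_i}$ because $Y_R$ contains the true input.
\end{proof}

Taking $R=d(d+1)/2+1$ and summing over the agents proves Theorem~\ref{t:main}(a). The encoder examines all inputs of up to $2m_i$ bits, so this is a bound on communication only.

If the PST guarantee is enough, the dependence on $d$ becomes linear.

\begin{claim}\label{c:pst}
There is an optimal PST-indistinguishable planner that sends at most $2m+k(3d+4)$ bits on every solvable instance.
\end{claim}
\begin{proof}
In round $D$, each agent broadcasts the itineraries with $g=D$ that end with its own turn. It can compute them as in Algorithm~\ref{alg:search}, since removing the last turn gives the empty itinerary or one sent earlier. A goal state first appears in round $d$, and one more round produces $w^*$. All messages are functions of $T(\Pi)$. Apply Claim~\ref{c:code} with $R=d+1$.
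\end{proof}

\subsection{Merging Itineraries}\label{sec:merge}

The second encoding merges itineraries that have the same future. For a feasible $\sigma$ and a private state $q$ of $\varphi_i$, let $c_i(\sigma,q)$ be the least length of a part that can leave $\varphi_i$ in $q$ immediately after its last public action. The empty part leaves it in its initial state. The \emph{table} of $\varphi_i$ is the function $t_i^\sigma(q)=c_i(\sigma,q)-c_i(\sigma)$. If $\sigma$ ends with $(i,s)$, its \emph{type} is
\[
(i,\ s,\ g(\sigma),\ t_1^\sigma,\dots,t_k^\sigma).
\]
Let $N$ be the number of types that occur in $B_d$. Types are the states of a weighted subset construction. If every table has just one finite entry, then $N$ is at most $kd$ times the number of reachable global states.

The agents cannot announce which itineraries share a type, as this is not determined by the PST. A minimal automaton achieves at least the same compression while depending only on the set it represents.

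\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Write a member of $B_D$ as a string whose $j$th letter is $(i_j,s_j,g(\sigma_j))$, where $\sigma_j$ is its prefix with $j$ turns. By Claim~\ref{c:basic}(b), these strings are determined by $B_D$. Send each set in line~\ref{line:send} as its minimal partial deterministic automaton, with states numbered in breadth-first order under a fixed order of the letters. This representation is canonical, so the planner remains CP-indistinguishable.

Let $\delta_i(s,q;s',q')$ be the least number of public actions in an action sequence of $\varphi_i$ that leads from $(s,q)$ to $(s',q')$ and ends with a public action. Both $\delta_i$ and $h$ are computed by shortest paths in time polynomial in $|\Pi|$ and $n$. If $\sigma$ ends in the state $s$ and $\sigma'=\sigma(i,s')$, then
\begin{equation}\label{eq:update}
c_i(\sigma',q')-c_i(\sigma)=\min_q\bigl(t_i^\sigma(q)+\delta_i(s,q;s',q')\bigr).
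\end{equation}
The minimum of \eqref{eq:update} over $q'$ is $g(\sigma')-g(\sigma)$, and subtracting this minimum gives $t_i^{\sigma'}$. The other tables do not change. Thus the type of $\sigma$ and the pair $(i,s')$ determine whether $\sigma'$ occurs in $B_D$ and, if it does, its type.

Consider the members of $B_D$ that have $j$ turns and whose last agent lies in a given set. They are accepted by a deterministic automaton that remembers the current type and the number of letters read. For $D\le d$ it has at most $Nd+1$ states. The same bound therefore holds for the minimal automaton of each message, and of any union of messages from one round. So $E_j$ is computed in polynomial time by taking unions one at a time and minimizing after each.

To compute its message, $\varphi_i$ explores the minimal automaton of $E_{j-1}$ while also remembering the last letter and its own table, which it updates by \eqref{eq:update}. The combined state reached by a prefix is determined by the type and length of that prefix, so at most $Nd+1$ combined states are reached. The agent appends the permitted last letters using \eqref{eq:update} and $h$, and minimizes the result.

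At the end, $\sigma^*$ is read from the automata. Each agent finds its first shortest part letter by letter, using shortest paths on triples of a turn index, a public state and a private state.
\end{proof}

\subsection{Comparison with \smafs}\label{sec:echo}

The following two-agent graph domain, the \emph{echo domain} $\mathcal{E}_p$, is also used in the lower bounds. It starts at $v_0$. For $1\le t\le p$ and $b\in\{0,1\}$, agent $\varphi_1$ has a \emph{write} edge $v_{t-1}\to v_{t,b}$, and $\varphi_2$ has an \emph{echo} edge $v_{t,b}\to v_t$. Agent $\varphi_1$ has an \emph{offer} edge from $v_p$ to a new vertex, from which $\varphi_2$ has an \emph{accept} edge to the goal. A path to $v_p$ spells a string $x\in\{0,1\}^p$. The domain $\mathcal{E}_{p,r}$ has in addition a separate \emph{bypass} of $r$ edges of $\varphi_1$ from $v_0$ to the goal.

For a DNF formula $F$ on $p$ variables, define an instance $\Pi_F$ as follows. The echo and bypass edges are open, and the accept edge is closed. Agent $\varphi_1$ has private propositions $\mathit{start}$ and $\mathit{ok}_{t,b}$, initially true, and $\mathit{ready}$, initially false. For each term of $F$ it has a private action that requires and deletes $\mathit{start}$, adds $\mathit{ready}$, and deletes $\mathit{ok}_{t,b}$ whenever $x_t=b$ falsifies a literal of the term. Writing $b$ at position $t$ requires $\mathit{ok}_{t,b}$ and deletes $\mathit{start}$. The offer requires $\mathit{ready}$.

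Every string $x$ can then be written, and the offer can follow exactly when $F(x)$ is true. The number of reachable private states of $\varphi_1$ is at most two more than the number of terms.

In \smafs, a message consists of a public state and an id for each agent. The sender merges two states only if they agree on the public state and on all other agents' ids. Every state that it sends carries a fresh id of its own.

\begin{claim}
\begin{enumerate}
\item[(a)] On $\mathcal{E}_p$ with all edges open, \smafs\ sends at least $2^{d/2-1}$ states. Encoding (a) of Theorem~\ref{t:main} sends $O(d^2)$ bits, and encoding (b) takes time polynomial in $d$.
\item[(b)] On $\mathcal{E}_{p,2p+1}$, all instances $\Pi_F$ have the same CP. The PST and the transcript of \smafs\ each determine the truth table of $F$.
\end{enumerate}
\end{claim}
\begin{proof}
Off the bypass the agents alternate, and the states of one level carry distinct ids of their sender. So the other agent never merges their children, and level $2p$ has one state for each $x\in\{0,1\}^p$. In (a) we have $d=2p+2$, $m=O(1)$ and $n,N=O(p)$, which gives the bounds.

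In (b), $d=2p+1$. Feasible nonempty itineraries off the bypass have $g+h=2p+2$, so they do not affect the CP. At level $2p+1$, \smafs\ sends an offer for each $x$ that satisfies $F$. The offer carries the id that $\varphi_2$ gave to $x$, and these ids do not depend on $F$. The PST contains the same offers.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now examine leakage, communication and time in turn. None of the bounds assumes that the planner is based on search.

\subsection{Leakage}

There need not be a least leakage. Suppose that each of two agents has one public action, that these can be applied in either order, and that the goal needs both. One planner asks $\varphi_1$ whether it can act, and asks $\varphi_2$ only if the answer is yes. Another asks in the opposite order. Both are optimal and PST-indistinguishable. Writing $0$ for closed and $1$ for open, the first gives $(0,0)$ and $(0,1)$ the same transcript, and the second does so for $(0,0)$ and $(1,0)$. By Claim~\ref{c:product}, a planner that did both would give that transcript to the solvable instance $(1,1)$, which is impossible.

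In this example an agent's action does not indicate what preceded it. We exclude this as follows.

\begin{definition}
A domain is \emph{traceable} if, for every $i$, any two admissible words $w,w'$ that end with an action of $\varphi_i$ and satisfy $w|_i=w'|_i$ have the same itinerary and the same length.
\end{definition}

For example, a two-agent domain is traceable if the agents must alternate, starting with $\varphi_1$, and each public action is applicable in just one reachable public state. The domains $\mathcal{E}_{p,r}$ are traceable too, since there $w|_i$ determines any such $w$.

\begin{theorem}\label{t:leak}
Fix a traceable domain and a PST-indistinguishable planner, and let $\Pi$ and $\Pi'$ have the same transcript. If $\Pi$ is unsolvable, then $\CP(\Pi)=\CP(\Pi')$. If $\Pi$ is solvable and the planner is optimal, then $d(\Pi')=d(\Pi)=d$ and $B_{d-1}(\Pi)=B_{d-1}(\Pi')$.
\end{theorem}

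So on these domains an optimal PST-indistinguishable planner can hide nothing in the CP except pairs with $g+h=d$ and the identity of $w^*$.

\begin{proof}
Let $\cR=\cR_1\times\dots\times\cR_k$ be the set of instances with this transcript. If we change one input of a member of $\cR$ without changing $T$, we remain in $\cR$. By Claim~\ref{c:lang}, we may describe such changes in terms of the languages $L_i$.

If $\Pi$ is unsolvable, so is every member of $\cR$, and we let $D$ be arbitrary. Otherwise, all members have the same output and hence the same $d$, and we let $D=d-1$. In both cases no member of $\cR$ has a plan of length at most $D$. It suffices to prove that $B_D$ is constant on $\cR$.

Fix an admissible word $z$ of length at most $D$ that ends in a goal state. Let its turns be $z_1,\dots,z_r$ and its itinerary be $\rho=(i_1,s_1)\cdots(i_r,s_r)$. Let $\rho_j$ be the prefix of $\rho$ with $j$ turns. For an instance $\Gamma$, let $b(\Gamma)$ be the least $j<r$ for which $\rho_j$ is infeasible, and let $b(\Gamma)=r$ if there is none. We call agent $i_{b(\Gamma)}$ the \emph{blocker} of $\Gamma$. We show in three steps that $b$ is constant on $\cR$.

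\emph{Step 1: for $j<r$, every nonempty word $u$ over $\Sigma_{i_j}$ that leads publicly from $s_{j-1}$ to $s_j$ has length $|z_j|$.} Let $a$ be the first action of $z_{j+1}$. The words $z_1\cdots z_{j-1}ua$ and $z_1\cdots z_ja$ are admissible and have the same projection to the owner of $a$. By traceability, their lengths are equal.

\emph{Step 2: all members of $\cR$ have the same blocker.} Call an input of $\varphi_\ell$ \emph{willing} if it has a part for $\rho$ which, in case $\ell=i_r$, has last turn $z_r$. Let $\Gamma\in\cR$, $b=b(\Gamma)$ and $\ell\ne i_b$. We claim that $\cR_\ell$ contains a willing input.

If $b=r$, then the input of $\varphi_\ell$ in $\Gamma$ is willing, because its part for $\rho_{r-1}$ is also a part for $\rho$. If $b<r$, choose $y\in T(\Gamma)$ with itinerary $\rho_{b-1}$, and let $z'=yz_b\cdots z_r$. This word is admissible and has itinerary $\rho$. Add all prefixes of $z'|_\ell$ to $L_\ell$. The new input is willing, and we check that $T$ is unchanged.

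Suppose not, and let $w$ be a shortest word added to $T$. Its proper prefixes lie in $T(\Gamma)$, so it ends with an action of $\varphi_\ell$, and $w|_\ell$ is one of the words added to $L_\ell$. Thus $w|_\ell=z''|_\ell$ for a prefix $z''$ of $z'$ that ends with an action of $\varphi_\ell$. The word $(yz_b)|_\ell=y|_\ell$ was already in $L_\ell$, so $z''$ extends beyond $yz_b$. By traceability, $\itin(w)=\itin(z'')$, and this itinerary has $\rho_b$ as a proper prefix. Then a proper prefix of $w$ makes $\rho_b$ feasible in $\Gamma$, a contradiction. The claim follows.

If two members of $\cR$ had different blockers, the claim would apply to every agent. Since $\cR$ is a product, it would contain an instance in which all inputs are willing. By Claim~\ref{c:basic}(a), their parts assemble into a plan. By Step~1, this plan has length $|z|\le D$, which is impossible.

\emph{Step 3: $b$ is constant on $\cR$.} Suppose that $\Gamma,\Gamma'\in\cR$ have $b=b(\Gamma)<b'=b(\Gamma')$. By Step~2, $i_b=i_{b'}$. Let $\ell=i_{b+1}$. Then $\ell\ne i_b$, and so $b+1<b'$.

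Let $K=\{w|_\ell : w\in T(\Gamma)\}$. This is a nonempty prefix-closed regular language, and replacing $L_\ell$ by $K$ in $\Gamma$ does not change $T$. Hence $\cR_\ell$ contains an input with language $K$. Let $\Gamma''\in\cR$ be $\Gamma'$ with this input for $\varphi_\ell$.

The itinerary $\rho_b$ is feasible in $\Gamma''$. Indeed, the other agents have parts for it from $\Gamma'$, and $K$ contains a part for $\rho_{b-1}$, which is also a part for $\rho_b$. On the other hand, suppose that $w\in T(\Gamma'')$ has itinerary $\rho_{b+1}$. Then $w|_\ell\in K$, so $w|_\ell=w'|_\ell$ for some $w'\in T(\Gamma)$ that ends with an action of $\varphi_\ell$. By traceability, $\itin(w')=\rho_{b+1}$, although $\rho_b$ is infeasible in $\Gamma$. So $\rho_{b+1}$ is infeasible in $\Gamma''$. The blocker of $\Gamma''$ is therefore $\ell$, contradicting Step~2.

To finish, let $\Gamma\in\cR$ and $(\sigma,\gamma)\in B_D(\Gamma)$. Let $w\in T(\Gamma)$ attain $g(\sigma)=\gamma$, and let $v$ attain $h(\sigma)$. Since $|w|\le D$, the word $w$ is not a plan, so $v$ is nonempty and starts a new turn. Apply the steps above to $z=wv$. Then $\sigma=\rho_j$ for some $j<r$, and $b(\Gamma)>j$. By Step~3, $\sigma$ is feasible in every member of $\cR$. By Step~1, every admissible word with itinerary $\sigma$ has length $\gamma$. So $(\sigma,\gamma)$ lies in $B_D$ for every member of $\cR$.
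\end{proof}

\subsection{Communication}

The next claim says that if one private fact can hide another, then the first must be disclosed in an earlier round. Fix a planner and an instance $\Pi$. For an instance $\Gamma$ with the same domain, let $\tau(\Gamma)$ be the first round in which its transcript differs from that of $\Pi$, or $\infty$ if there is none.

\begin{claim}\label{c:hide}
Let $\Gamma$ and $\Gamma'$ be obtained from $\Pi$ by changing the inputs of $\varphi_i$ and $\varphi_j$ respectively, where $i\ne j$. Let $\Gamma''$ have both changes. If $\Gamma$ and $\Gamma''$ have the same transcript and $\tau(\Gamma')<\infty$, then $\tau(\Gamma)<\tau(\Gamma')$.
\end{claim}
\begin{proof}
Let $t=\tau(\Gamma')$, and suppose that $\tau(\Gamma)\ge t$. Then all four instances agree before round $t$. In round $t$, agent $\varphi_j$ sends the same message on $\Pi$ as on $\Gamma$, because its input is the same. It sends the same message on $\Gamma$ as on $\Gamma''$, by assumption, and on $\Gamma''$ as on $\Gamma'$, because its input is the same. The other agents have the same inputs in $\Pi$ and $\Gamma'$. So these two instances agree in round $t$, a contradiction.
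\end{proof}

\begin{theorem}\label{t:comm}
Let $k\ge2$, and let $d\ge3$ be odd.
\begin{enumerate}
\item[(a)] There is an instance with $k$ agents, optimal length $d$ and $m=O(kd\log(kd))$ on which every optimal CP-indistinguishable planner uses at least $(d^2-1)/4$ rounds and $\lfloor k/2\rfloor(d^2-1)/4$ bits.
\item[(b)] There is an instance with $k$ agents, optimal length $d$ and $m=O(k\log(kd))$ on which every optimal PST-indistinguishable planner uses at least $\lfloor k/2\rfloor(d-1)$ bits.
\item[(c)] Let $d$ be sufficiently large. For every optimal PST-indistinguishable planner there is a two-agent instance with optimal length $d$ and $m=O(d^3\log d)$ on which it sends $\Omega(d^3\log d)$ bits.
\end{enumerate}
\end{theorem}

Thus neither term in Theorem~\ref{t:main}(a), or in Claim~\ref{c:pst}, can be reduced by more than a constant factor.

\begin{proof}
(a) Write $d=2q+1$, and form $\lfloor k/2\rfloor$ disjoint pairs of agents. The domain is a graph made of internally disjoint paths from the start to the goal. Each pair has paths of lengths $2,4,\dots,2q$, whose edges alternate between its first and its second agent. There is also a path of $d$ edges of $\varphi_1$. In $\Pi$, the last edge of each even path is closed and all other edges are open. The inputs need only name the closed edges, which gives the bound on $m$.

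Fix a pair. List its edges as $e_1,\dots,e_M$, taking its paths in order of length and each path from start to goal. Here $M=q(q+1)=(d^2-1)/4$, and consecutive edges have different owners. Let $\Pi^t$ be $\Pi$ with $e_t$ switched between open and closed, and let $\Pi^{t,t+1}$ have both $e_t$ and $e_{t+1}$ switched.

For $t<M$, the instances $\Pi^t$ and $\Pi^{t,t+1}$ have the same CP. If $e_t$ is not last on its path, then it is closed in both, so $e_{t+1}$ is unreachable and even the PSTs agree. If $e_t$ is last on a path of length $2a$, then that path is the unique shortest plan of both. The edge $e_{t+1}$ affects only itineraries that enter the next path. These have $g+h\ge2a+2$, so they do not occur in $B_{2a}$.

The instance $\Pi^M$ has a shorter plan than $\Pi$, so $\tau(\Pi^M)<\infty$. Applying Claim~\ref{c:hide} for $t=M-1,\dots,1$ gives
\[
\tau(\Pi^1)<\tau(\Pi^2)<\dots<\tau(\Pi^M).
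\]
In round $\tau(\Pi^t)$ of the run on $\Pi$, the owner of $e_t$ has at least two possible messages. They belong to a prefix-free set, so it sends at least one bit. Hence the run has at least $M$ rounds, and each pair sends at least $M$ bits.

(b) Keep the path of length $d$ and, for each pair, only its path of length $2q$. The same argument applies with $M=2q$, and now uses only equalities of PSTs.

(c) Write $d=2p+3$, and consider the instances $\Pi_F$ over $\mathcal{E}_{p,2p+3}$. The itinerary that spells $x$ and then offers occurs in $B_{d-1}(\Pi_F)$ exactly when $F(x)$ is true. By Theorem~\ref{t:leak}, inequivalent formulas give different transcripts.

Let $F$ range over the monotone DNFs with $p^3$ distinct terms of four variables each. These are pairwise inequivalent, and each gives $m=O(p^3\log p)$. Their number is at least $\bigl(\binom p4/p^3\bigr)^{p^3}=2^{\Omega(p^3\log p)}$. So one of the transcripts has $\Omega(p^3\log p)$ bits.
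\end{proof}

Algorithm~\ref{alg:search} does not halt on unsolvable instances. In general this is unavoidable, even for planners that are not optimal.

\begin{claim}
There is an unsolvable two-agent instance on which no PST-indistinguishable planner halts.
\end{claim}
\begin{proof}
Take a graph domain that starts at $u$. Agent $\varphi_1$ has an edge $a$ from $u$ to $v$ and an edge $c$ from $u$ to the goal, and $\varphi_2$ has an edge $b$ from $v$ to $u$. In $\Pi$, let $L_1=a^*$ and $L_2=b^*$. Let $\Pi^t$ truncate the language of the agent that performs the $t$th action of $abab\cdots$, just before that action. Fix $R\ge1$, and let $\Gamma$ be $\Pi$ with $a^Rc$ added to $L_1$.

The instance $\Gamma$ is solvable, so $\tau(\Gamma)<\infty$. Adding $a^Rc$ to $L_1$ does not change the PST of $\Pi^{2R}$. Likewise, the truncation at step $t+1$ does not change the PST of $\Pi^t$. Claim~\ref{c:hide} gives $\tau(\Pi^1)<\dots<\tau(\Pi^{2R})<\tau(\Gamma)$. So the run on $\Pi$ has more than $2R$ rounds, for every $R$.
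\end{proof}

\subsection{Time}

Without privacy, two agents can find a shortest plan in time polynomial in $|\Pi|$ and $n$. Our last result determines whether the additional parameter $N$ in Theorem~\ref{t:main}(b) can be removed.

\begin{theorem}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\mathrm{P}=\mathrm{NP}$.
\item[(ii)] Some optimal CP-indistinguishable planner runs in time polynomial in $|\Pi|$, $n$ and $d$ on all solvable instances.
\item[(iii)] Some optimal PST-indistinguishable planner does so on all solvable two-agent instances.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (ii) implies (iii) by Claim~\ref{c:basic}(c).

Assume (iii), and let $F$ be a DNF on $p$ variables. Run the planner on $\Pi_F$ and on $\Pi_{\mathrm{true}}$ over $\mathcal{E}_{p,2p+3}$, where $\mathrm{true}$ is the DNF with one empty term. Both instances are solvable, and $|\Pi|$, $n$ and $d$ are polynomial in $p$ and the length of $F$. If $F$ is a tautology, then the PSTs are equal, and so are the transcripts. Otherwise the transcripts differ, as shown in the proof of Theorem~\ref{t:comm}(c). This decides a coNP-complete problem in polynomial time, so (i) holds.

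Assume (i). The messages of Algorithm~\ref{alg:search} depend on the inputs only through the languages $L_i$. We may therefore take the inputs to be NFAs in which all states accept, and each agent can build its own NFA in polynomial time. Given such NFAs, $g(\sigma)$ is computed by shortest paths. So we can test in polynomial time whether a given pair $(\sigma,\gamma)$ belongs to a given message of line~\ref{line:send}.

Replace each such message by the first NFA, in length-lexicographic order, that would have produced all the sender's messages up to and including this one. This NFA is no longer than the sender's own. It is a function of the original transcript, so CP-indistinguishability is preserved. By Claim~\ref{c:product}, the NFAs sent in a round form an instance that reproduces the original transcript through that round.

To test a candidate NFA, $\varphi_i$ forms two instances, one with the candidate and one with its own NFA. For each other agent it uses the NFA sent in the previous round, or a fixed NFA in the first round. The candidate qualifies exactly when the two instances agree on all earlier rounds and on the current message of $\varphi_i$. A disagreement is witnessed by a round, a sender and one pair $(\sigma,\gamma)$, so the test is in coNP.

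Finding the first qualifying NFA is thus a search problem in the polynomial hierarchy. So are detecting a goal and finding $\sigma^*$ from the latest NFAs. Under (i), all of these take polynomial time. The final parts are computed as in Section~\ref{sec:merge}. This proves (ii).
\end{proof}

\end{document}
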